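\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\x}[1]{\bm{x}^{(#1)}}
\newcommand{\y}[1]{\bm{y}^{(#1)}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\Prx}{\mathbf{Pr}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\newcommand{\ProductTest}{\textsc{Product-Test}}

\title{Testing Junta Truncation with Markov's Inequality}
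\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
He and Nadimpalli showed that $O\big(2^{k/2}\log^{1/2}\binom{n}{k}+\log\binom{n}{k}\big)$ samples suffice to tell the uniform distribution on $\zo^n$ from its truncation by a $k$-junta. Their proof rests on a sample-optimal high-confidence uniformity tester, whose analysis carries most of the difficulty.

We give a short proof from first principles. Our tester builds a histogram from half of the samples and multiplies together the heights seen by the other half. Its analysis has no cases in $n$ or $k$, and needs only Markov's inequality and the variance of a binomial. We also reprove the accompanying $\Omega(\log\binom{n}{k})$ lower bound in a few lines.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A distribution is \emph{truncated} when the outcomes outside some set are discarded before anyone sees them. If the set is unknown, it is not obvious that the remaining samples reveal that anything is missing. He and Nadimpalli~\cite{HN23} asked how many samples this takes when the original distribution is uniform on the Boolean hypercube and the set is described by a \emph{$k$-junta}, that is, a function $f:\zo^n\to\zo$ that depends on at most $k$ of its variables. This note gives a simpler proof of their answer.

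\paragraph{Notation.} Let $\calU_n$ be the uniform distribution on $\zo^n$. For $\eps\in(0,1)$, the truncations to be detected form the class
\[
\calJ_n(k,\eps):=\Big\{\calU_n|_{f^{-1}(1)} ~:~ f \text{ is a $k$-junta and } 0<\Prx_{\bm{x}\sim\calU_n}[f(\bm{x})=1]\le 1-\eps\Big\}.
\]
A \emph{tester} for this class receives i.i.d.\ samples from an unknown distribution $\calD$. With probability at least $99/100$, it must answer ``un-truncated'' when $\calD=\calU_n$ and ``truncated'' when $\calD\in\calJ_n(k,\eps)$. In asymptotic statements we take $1\le k<n$, so that $\log\binom nk$ does not vanish.

\subsection{Our Results}

\subsubsection{Upper Bound}

Our contribution is a new proof of the main theorem of~\cite{HN23}. That theorem treats $\eps$ as a constant; we state it with the dependence on $\eps$ that our proof gives.

\begin{theorem}[cf.\ Theorem~1 of~\cite{HN23}]
\label{thm:ub}
For every $\eps\in(0,1)$, the class $\calJ_n(k,\eps)$ has a tester that uses $O(\min\{T_1,T_2\}/\eps)$ samples, where
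\[
T_1:=2^k+\log\binom nk \qquad\text{and}\qquad T_2:=2^{k/2}\log^{1/2}\binom nk+\log\binom nk .
\]
\end{theorem}

The proof in~\cite{HN23} combines two algorithms. A search for a consistent junta uses $O(T_1/\log\frac1{1-\eps})$ samples, and running the uniformity tester of~\cite{DGPP18} on every set of $k$ coordinates uses $O(T_2/\eps^2)$. Since $T_2\le\frac32T_1$ by the AM--GM inequality, the substance of the theorem is the bound $T_2$.

We too examine every set of $k$ coordinates, so each set may raise a false alarm with probability only about $1/\binom nk$. Obtaining so small an error from so few samples is the hard step, and two observations let us take it directly:
\begin{enumerate}
\item The small error is needed only under $\calU_n$. It comes for free if we compare a nonnegative statistic of mean $1$ with a threshold of order $\binom nk$.
\item A histogram of $T$ points, all lying in a set $A$, has average height \emph{exactly} $T/|A|$ over $A$. Truncation shrinks the support, so it raises the expected height at a fresh sample, however the $T$ points happened to fall. Multiplying over many fresh samples compounds this gain.
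\end{enumerate}
The one remaining danger is that a few low heights ruin the product. We prevent this by adding a constant to every height.

\subsubsection{Lower Bound}

For completeness we also prove the second result of~\cite{HN23}.

\begin{theorem}[cf.\ Theorem~3 of~\cite{HN23}]
\label{thm:lb}
For $\eps\le 1/2$, every tester for $\calJ_n(k,\eps)$ uses at least $\log\binom nk$ samples.
\end{theorem}

Here the ideas are those of~\cite{HN23}: the hard instances are parities, and the key fact is their pairwise independence. We only replace the analysis of a maximum-likelihood distinguisher by the standard Cauchy--Schwarz argument. Parities cover the range $\eps\le1/2$, and Remark~\ref{rem:large-eps} treats larger $\eps$.

\subsection{Related Work}

Beretta, Harms, and Koch~\cite{BHK25} strengthened the lower bound to $\Omega(T_2)$ for sufficiently small constant $\eps$, so Theorem~\ref{thm:ub} is tight in that setting. They also showed that $T_2/\eps$ is the optimal order for the related problem of testing juntas from labeled examples.

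High-confidence uniformity testing has several known analyses. Huang and Meyn~\cite{HM13} treat sample sizes well below the domain size. Diakonikolas, Gouleakis, Peebles, and Price~\cite{DGPP18} treat all sample sizes. They use a stochastic domination lemma, a Hessian estimate that gives an expectation gap in three regimes, and two forms of McDiarmid's inequality. Gerber, Han, and Polyanskiy~\cite{GHP23} split the sample as we do, but learn a separating set, which they analyze by Poissonization and sub-Gaussian estimates. Zhang~\cite{Zha26} uses Poissonization and an exponential-moment lemma for piecewise linear scores. These works handle more general alternatives than we do. Theorem~\ref{thm:ub} involves only distributions that are uniform on a subset, and the second observation above uses this to bypass all of these tools.

The ingredients of our test are known. The statistic is a split likelihood ratio in the sense of Wasserman, Ramdas, and Balakrishnan~\cite{WRB20}, formed from the classical add-constant estimator of Laplace and Lidstone. Its guarantee under $\calU_n$ is the argument of~\cite{WRB20}. Bounding the two errors by applying Markov's inequality to a statistic and to its reciprocal is the usual Chernoff method; see, for example, Proposition~8 of~\cite{Zha26}. What we add is the short calculation showing that this statistic detects truncation from $O(T_2/\eps)$ samples. Our proofs invoke none of the results cited here.

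\section{Preliminaries}

Random variables are set in boldface, and $\bz\sim A$ means that $\bz$ is uniform on the finite set $A$. We write $\log$ for the base-$2$ logarithm and $\ln$ for the natural one. A \emph{$k$-set} is a $k$-element subset $S\subseteq[n]$, and $x_S\in\zo^S$ is the restriction of $x\in\zo^n$ to $S$.

\section{Upper Bound}
\label{sec:ub}

The tester is given in Algorithm~\ref{alg:product}. Note that its normalizing constant $\mu_0$ is the average of $\bw_S$ over $\zo^S$, whatever the samples are.

\begin{algorithm}[ht]
\vspace{0.5em}
\textbf{Input:} Sample access to $\calD\in\{\calU_n\}\cup\calJ_n(k,\eps)$\\[0.25em]
\textbf{Output:} ``Un-truncated'' or ``truncated''

\medskip
\ProductTest$(\calD)$:
\begin{enumerate}
\item Let $m:=2^k$ and
\[
L:=\ln\Big(200\binom nk\Big),\qquad \beta:=\frac{400}{\eps},\qquad T:=\bigg\lceil\frac{40\sqrt{mL}+4L}{\eps}\bigg\rceil,\qquad \mu_0:=\beta+\frac Tm .
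\]
Draw two batches of samples $\x1,\dots,\x T$ and $\y1,\dots,\y T$ from $\calD$.
\item For each $k$-set $S$, let
\[
\bw_S(z):=\beta+\big|\{i:\x i_S=z\}\big| \quad\text{for } z\in\zo^S,
\qquad\quad
\bW_S:=\prod_{j=1}^T\frac{\bw_S(\y j_S)}{\mu_0}.
\]
\item Answer ``truncated'' if $\bW_S\ge e^L$ for some $S$, and ``un-truncated'' otherwise.
\end{enumerate}
\caption{Detecting truncation via a product of histogram heights.}
\label{alg:product}
\end{algorithm}

\begin{proposition}
\label{prop:ub}
For all $1\le k\le n$ and $\eps\in(0,1)$, \ProductTest{} is a tester for $\calJ_n(k,\eps)$.
\end{proposition}

\begin{proof}
Suppose first that $\calD=\calU_n$. Given the first batch, the factors of $\bW_S$ are independent with mean $1$, so $\E[\bW_S]=1$. By Markov's inequality and a union bound, the test errs with probability at most $\binom nk e^{-L}=1/200$.

Now suppose that $\calD\in\calJ_n(k,\eps)$, and let $S$ be a $k$-set containing the relevant variables of the junta. Restricted to $S$, each sample is uniform on some set $A\subseteq\zo^S$ with $|A|\le(1-\eps)m$. Put
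\[
\lambda:=T/|A|,\qquad \mu:=\beta+\lambda,\qquad \gamma:=\eps\lambda/\mu .
\]
The average of $\bw_S$ over $A$ is always exactly $\mu$. Also $T/m\le(1-\eps)\lambda$, which says that $\mu_0\le(1-\gamma)\mu$.

For each $z\in A$, the count $\bw_S(z)-\beta$ is binomial with mean $\lambda$, and so has variance at most $\lambda$. Hence $\bV:=\frac1{|A|}\sum_{z\in A}(\bw_S(z)-\mu)^2$ has mean at most $\lambda$. By Markov's inequality, $\bV\le200\lambda$ except with probability at most $1/200$. Fix a first batch for which this holds, and write $w$ for the resulting function $\bw_S$. Average the identity
\[
\frac{\mu}{w(z)}=1-\frac{w(z)-\mu}{\mu}+\frac{(w(z)-\mu)^2}{\mu\, w(z)}
\]
over $z\in A$. The middle term contributes $0$. Since $w\ge\beta$, the last term contributes at most $200\lambda/(\mu\beta)=\gamma/2$. Therefore
\[
\E_{\bz\sim A}\Big[\frac{\mu_0}{w(\bz)}\Big]\le(1-\gamma)\Big(1+\frac\gamma2\Big)\le e^{-\gamma/2},
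\]
and by independence $\E[1/\bW_S]\le e^{-\gamma T/2}$, where the expectation is over the second batch.

Our choice of $T$ gives $T(T-4L/\eps)\ge1600mL/\eps^2=4L\beta m/\eps$, that is, $\eps T^2\ge 4L(T+\beta m)$. Thus $\gamma T=\eps T^2/(T+\beta|A|)\ge4L$, and Markov's inequality yields
\[
\Prx\big[\bW_S<e^L\big]\le e^L\cdot\E[1/\bW_S]\le e^{-L}\le\frac1{200}.
\]
Adding the failure probabilities of the two batches, the test errs with probability at most $1/100$.
\end{proof}

Theorem~\ref{thm:ub} follows. Indeed, for $1\le k<n$ we have $\binom nk\ge2$ and hence $L=O(\log\binom nk)$. The test therefore uses $2T=O(T_2/\eps)$ samples, and $T_2\le\frac32\min\{T_1,T_2\}$.

\section{Lower Bound}
\label{sec:lb}

We use the hard instances of~\cite{HN23}.

\begin{definition}
For a nonempty $S\subseteq[n]$, let $\calD_S$ be $\calU_n$ conditioned on $\sum_{i\in S}x_i$ being even.
\end{definition}

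If $\eps\le1/2$, then $\calD_S\in\calJ_n(k,\eps)$ for every $k$-set $S$. The next proposition thus implies Theorem~\ref{thm:lb}.

\begin{proposition}
\label{prop:lb}
Suppose an algorithm using $t$ samples answers ``truncated'' with probability at most $1/100$ under $\calU_n$, and with probability at least $99/100$ under $\calD_S$ for each of $N\geq 1$ distinct nonempty sets $S$. Then $2^t\ge N+1$.
\end{proposition}

\begin{proof}
Draw $t$ samples from $\calU_n$, and let $\bm{\phi}\in[0,1]$ be the probability that the algorithm answers ``truncated'' on them. The likelihood ratio $\bZ_S$ of $\calD_S^{\otimes t}$ to $\calU_n^{\otimes t}$ equals $2^t$ if every sample has even parity on $S$, and $0$ otherwise. It has mean $1$ and variance $2^t-1$. Two distinct nonzero linear forms over $\mathbb{F}_2$ are linearly independent, so the $\bZ_S$ are pairwise independent. Their average $\bZ$ therefore has mean $1$ and variance $(2^t-1)/N$. By hypothesis $\E[\bm{\phi}\bZ]\ge0.99$ and $\E[\bm{\phi}]\le0.01$, so Cauchy--Schwarz gives
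\[
0.98\le\E\big[(\bm{\phi}-\tfrac12)(\bZ-1)\big]\le\frac12\sqrt{\Var[\bZ]}=\frac12\sqrt{\frac{2^t-1}{N}} .
\]
Hence $2^t-1\ge N$.
\end{proof}

\begin{remark}
\label{rem:large-eps}
The bound $\Omega(\log\binom nk)$ also holds for every fixed $\eps>1/2$, provided that $\calJ_n(k,\eps)$ is nonempty. This condition means that $r:=\lceil\log\frac1{1-\eps}\rceil\le k$. Form $n':=\lfloor n/r\rfloor$ disjoint blocks of $r$ coordinates, and let $k':=\lfloor k/r\rfloor$. For each of the $N$ nonempty collections of at most $k'$ blocks, condition $\calU_n$ on the bitwise XOR of those blocks being $0^r$. These distributions lie in $\calJ_n(k,\eps)$, and the same proof, with $2^{rt}$ in place of $2^t$, gives $2^{rt}\ge N+1$.

To bound $N$, note that $n\le2rn'$ and $k\le2rk'$. Split $[n]$ into $2r$ parts of size at most $n'$. A $k$-set meets each part in a union of $2r$ sets of size at most $k'$, and each of these sets can be chosen in at most $N+1$ ways. Thus $\binom nk\le(N+1)^{4r^2}$, and so $t\ge\frac1{4r^3}\log\binom nk$.
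\end{remark}

\end{document}
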